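\documentclass[envcountsect,envcountsame,runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\poly}{(\delta^{-1} \log n)^{O (1)}}

\begin{document}

\title{Randomized Streaming Encoders Reach High-Order Entropy with Square-Root Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Randomized Streaming Encoders}
\institute{}
\maketitle

\begin{abstract}
A one-tape streaming encoder that is always correct needs nearly linear memory to match the compression bounds of the Burrows-Wheeler Transform.  We show that about the square root of that memory suffices if the encoder may fail with probability $1 / n$.  For any string $s$ of known length $n$ over an alphabet of constant size $\sigma$, and any constant $\delta > 0$, our encoder makes one pass, uses $O (\sqrt{n} \log^5 n)$ bits of memory and writes $(1 + \delta) n H_k (s) + O (\sigma^k \log n)$ bits for all $k$ at once.  This memory is optimal up to polylogarithmic factors, even with polylogarithmically many passes over a rewritable tape.  Our decoders are not streaming algorithms, and this one uses exhaustive search.  For the weaker bound $n H_k (s) + \delta n + \sigma^k \log^{O (1)} n$ we obtain decoders that take nearly linear time.  The encoder can then use either one pass and $\sqrt{n} \log^{O (1)} n$ memory, or polylogarithmic memory and a constant number of passes over two tapes.
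\end{abstract}

\section{Introduction} \label{sec:intro}

A string can be compressed to its $k$th-order empirical entropy by keeping statistics for all $\sigma^k$ contexts, or by sorting its characters by context as the Burrows-Wheeler Transform~\cite{BW94} (BWT) does.  The first method needs a large memory and the second needs many passes.  This paper asks whether an encoder really has to pay one of those prices.  We use the following models, in all of which the output is write-only:
\begin{description}
\item[1. Standard:] The encoder reads its input once, from left to right.
\item[2. Multipass:] The encoder may read its input several times.
\item[3. W-Streams:] In each pass the encoder also writes the stream that it will read in the next pass~\cite{Ruh03}.
\item[4. Read-Write:] The encoder has a constant number of read-write tapes, one of which initially holds the input, and each reversal of a head starts a new pass~\cite{GS05}.
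\end{description}

With the BWT, a string $s$ of length $n$ over an alphabet of constant size $\sigma$ can be stored in $n H_k (s) + O (\sigma^k \log n)$ bits for all $k$~\cite{GGV08} (see also~\cite{Man01}).  Extending his work with Manzini~\cite{GM07}, Gagie~\cite{Gag07} asked which streaming models allow this bound up to a constant factor.  For the first three models, with $O (n^c)$ bits of memory and polylogarithmically many passes, he showed that $n H_k (s) + O (\sigma^k n^{1 - c + \epsilon})$ bits are achievable and $O (n H_k (s) + \sigma^k n^{1 - c - \epsilon})$ bits are not.  Matching the BWT there thus takes nearly linear memory.  In the Read-Write model he computed the BWT with $O (\log^2 n)$ passes, later reduced to $O (\log n)$~\cite{Gag12}, and showed that computing it takes $\Omega (\log n)$ passes.

The lower bounds on memory rest on the fact that two inputs can never receive the same encoding.  We allow the encoder to toss private coins and, on each input, to fail with probability $1 / n$.  It can then output a hash of a block in place of a codeword, and leave the statistics to the decoder.  It needs to know only \emph{how long} the codeword would have been.  We will see that, for a codeword of about $M$ bits, this can be estimated from about a $1 / M$ fraction of the statistics.  The memory is then about $M + \sigma^k / M$, which is smallest when $M = \sigma^{k / 2}$.  All our savings are in the encoder; our decoders have random access and no bound on their memory.

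Section~\ref{sec:prelims} fixes definitions.  In Section~\ref{sec:standard} we prove our main result: for constant $\delta > 0$, one pass and $O (\sigma^{K / 2} \log^5 n)$ bits of memory suffice to store $s$ in $(1 + \delta) n H_k (s) + O (\sigma^k \log n)$ bits for all $k \leq K$, with a decoder that takes exponential time.  In Section~\ref{sec:onetape} we prove that this memory is nearly optimal in the first three models.  Together, these results show that the exponent $1 - c$ in Gagie's tradeoff becomes $1 - 2 c$ for randomized encoders, when $c < 1 / 2$ and the entropy may be multiplied by a constant greater than 1.  The last two sections concern the weaker bound $n H_k (s) + \delta n + \sigma^k \log^{O (1)} n$, for which our decoders take nearly linear time.  In Section~\ref{sec:rw} we achieve it with polylogarithmic memory and a constant number of passes over two tapes, and in Section~\ref{sec:fast} with one pass and square-root memory.

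Compressing by hashing goes back to Slepian and Wolf~\cite{SW73}.  Among its uses for individual strings, Bauwens and Zimand~\cite{BZ23} compress almost optimally when a target length is given, and Cassuto and Ziv~\cite{CZ20} compress against a reference that the encoder lacks.  Estimating a stream's entropy by following sampled positions is due to Chakrabarti, Cormode and McGregor~\cite{CCM10}, building on Alon, Matias and Szegedy~\cite{AMS99}.  We need more than an estimate of the total entropy: we need a nearly optimal code whose length can be estimated on every interval, even when the entropy per character is tiny.  Section~\ref{sec:rw} borrows column-by-column decoding from Guruswami, Nakkiran and Sudan~\cite{GNS19} and the decoding of expander codes from Sipser and Spielman~\cite{SS96} and Z\'emor~\cite{Zem01}.  It also uses Bourgain and Yehudayoff's monotone expanders~\cite{BY13}, whose relevance to multitape machines was noted by Dvir and Wigderson~\cite{DW10}.

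\section{Preliminaries} \label{sec:prelims}

The input is $s = s_1 \cdots s_n$, over an alphabet of constant size $\sigma \geq 2$.  We assume $n$ is sufficiently large and is known, along with the other parameters, to the encoder and the decoder.  Logarithms are binary.  An encoder \emph{stores $s$ in $F (s)$ bits with error $\eta$} if there is a deterministic decoder such that, for every $s$, with probability at least $1 - \eta$ the output has at most $F (s)$ bits and is decoded to $s$.  There is no shared randomness: any coins the decoder needs are part of the output.  An encoder that is about to exceed its memory stops, and this counts as a failure.

For a string $y$ in which each character $a$ occurs $n_a$ times, let $E (y) = |y| H_0 (y) = \sum_a n_a \log (|y| / n_a)$.  The \emph{context} of order $k$ of position $i$ is $s_{i - k} \cdots s_{i - 1}$.  If $w_s$ lists the characters of $s$ that have context $w$, then
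\[n H_k (s) = \sum_{|w| = k} E (w_s)\,.\]
Since $E (y)$ is the minimum over distributions $Q$ of $\sum_i \log (1 / Q (y_i))$, it is \emph{superadditive}: its values on disjoint subsequences of $y$ sum to at most $E (y)$.

\emph{Laplace's rule}, having seen $j$ characters of which $j_a$ equal $a$, predicts $a$ with probability $(j_a + 1) / (j + \sigma)$.  If we charge each character the logarithm of the reciprocal of its probability then, for $|y| \leq n$, the total charge is
\begin{equation} \label{eq:laplace}
\log \frac{|y|!}{\prod_a n_a!} + \log \binom{|y| + \sigma - 1}{\sigma - 1}
\leq \min \left( E (y),\ (|y| - \max_a n_a) \log n \right) + O (\log n)\,.
\end{equation}

We use the following consequence of Bernstein's inequality.  If $S$ is a sum of independent random variables with values in $[0, R]$, its mean is $\mu$, and $0 < \theta \leq 1$, then
\begin{equation} \label{eq:tail}
\Pr \left[\, |S - \mu| > \theta \mu + A \,\right] \leq 2 \exp (- \theta A / (3 R))\,.
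\end{equation}
In our upper bounds it is enough to obtain $O (\delta)$ in place of the accuracy parameter $\delta$, so in the proofs we assume $\delta$ is a power of $1 / 2$ and is less than a small constant.

\section{The Standard model} \label{sec:standard}

Fix a maximum order $K \leq \log_\sigma n$ and a parameter $\delta \geq 1 / n$.  We will write the first $K$ characters verbatim, so we consider only positions $i > K$.  The length of an ordinary adaptive code is hard to estimate by sampling, because a single context can account for most of it.  We therefore design a code whose length is a sum of small pieces that can be sampled independently.  For a function $\ell$ on positions and an interval $I$, we write $\ell (I) = \sum_{i \in I} \ell (i)$.

\begin{lemma} \label{lem:cost}
For each $k \leq K$ there are costs $\ell_k (i) \geq 0$, computable from $s_1 \cdots s_i$, with the following properties.
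\begin{enumerate}
\item[(a)] Each cost is $O (\log n)$ and, for fixed $s_1 \cdots s_{i - 1}$, the sum of $2^{- \ell_k (i)}$ over the choices of $s_i$ is at most 1.
\item[(b)] The total cost is at most $(1 + O (\delta)) n H_k (s) + O (\sigma^k \log n)$.
\item[(c)] A one-pass algorithm with $O (\sigma^{k / 2} \delta^{-3} \log^5 n)$ bits of memory can produce a number $\hat{\ell}_k (i) \geq 0$ on reading each $s_i$ so that, with probability at least $1 - n^{-2}$, every interval $I$ satisfies
\[|\hat{\ell}_k (I) - \ell_k (I)| \leq \delta \ell_k (I) + \sigma^{k / 2}\,.\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W = \lceil \delta^{-1} \log n \rceil$.  Consider a context $w$ and let $x = x_1 x_2 \cdots$ list the characters at positions greater than $K$ that have this context.  Call $x_j$ an \emph{event} if $j = 1$ or $x_j \neq x_{j - 1}$.  Events start \emph{trackers}.  A tracker with lifetime $r$ covers the characters of $x$ after the event that started it, up to and including the $r$th subsequent event, or to the end of $x$.  The first event starts $W$ trackers, with lifetimes $1, \ldots, W$, and every other event starts one, with lifetime $W$.  At each event after the first, exactly one tracker expires and one starts.  Hence the trackers form $W$ chains, each of which partitions $x_2 x_3 \cdots$.

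A tracker charges $x_j$ according to Laplace's rule, applied to those characters it has already covered whose predecessor in $x$ equals $x_{j - 1}$.  For this it keeps $\sigma^2$ counters.  We approximate charges from above to within $1 / n$, by a fixed rule, so that they fit in $O (\log n)$ bits.  The cost of $x_1$ is $\lceil \log \sigma \rceil$, and the cost of any other character is the average of the charges made by the $W$ trackers that cover it.  Which trackers cover $x_j$ does not depend on $x_j$, so (a) follows from the convexity of $2^{-z}$.

Consider one tracker, and let $y_a$ list the characters it covers whose predecessor is $a$.  By~\eqref{eq:laplace} its charges total at most $\sum_a E (y_a) + O (\log n)$.  Every character of $y_a$ other than $a$ is an event, so by~\eqref{eq:laplace} they also total $O (W \log n)$.  Suppose $x$ has $e + 1$ events, and hence $W + e$ trackers.  Applying superadditivity to each chain, the cost of $x$ is at most
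\[E (x) + (1 + e / W)\,O (\log n)\,.\]
Fix a most frequent character of $x$.  Each occurrence of another character contributes at least 1 to $E (x)$ and belongs to at most two unequal adjacent pairs, so $e \leq 2 E (x)$.  Summing over contexts gives (b).

For (c), let each event \emph{own} its trackers' charges divided by $W$, and let the first event also own the cost of $x_1$.  This distributes all the costs among the events, and no event owns more than some $\Gamma = O (W \log n)$.  Let $p$ be the least power of 2 that is at least
\[\min \left( 1,\ \frac{18 \Gamma \ln n}{\delta \sigma^{k / 2}} \right).\]
The algorithm keeps a \emph{watch list}.  Initially it puts each of the $\sigma^k$ contexts on the list independently with probability $p$, marked as not yet seen.  When it reads $s_i$ with context $w$ and finds $w$ on the list, it can tell from the entry whether $s_i$ is an event; if so, we say the event is \emph{caught}.  Whether or not $w$ was on the list, the algorithm then discards any entry for $w$ and, with probability $p$, makes a new entry recording $w$ and $s_i$.  Different events depend on different coins, so they are caught independently with probability $p$.

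For each caught event the algorithm runs that event's trackers until they expire.  It stores $w$, the last character seen after $w$, the counters and the number of events that have passed; with these it recognizes later events of $w$ without the watch list.  This is one record of $O (\log n)$ bits even for a first event, whose live trackers all have the same counters.  It reports as $\hat{\ell}_k (i)$ the part of $\ell_k (i)$ owned by caught events, divided by $p$.

If $p = 1$ the estimates are exact.  Otherwise $\hat{\ell}_k (I)$ is a sum of independent variables in $[0, \Gamma / p]$ and has mean $\ell_k (I)$, so by~\eqref{eq:tail} it violates the inequality in (c) with probability at most $2 n^{-6}$.  There are at most $n^2$ intervals.  At any given time, at most $W \sigma^k$ events have live trackers, and each context is on the list independently with probability $p$.  By~\eqref{eq:tail} again, with probability at least $1 - n^{-3}$ there are never more than $O (p W \sigma^k + \log n)$ entries and records.  They occupy $O (\sigma^{k / 2} \delta^{-3} \log^5 n)$ bits. \qed
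\end{proof}

The encoder now cuts $s$ into blocks of prescribed estimated cost and writes a fingerprint of each.  A block may be far longer than the memory, but it never has to be stored.

\begin{theorem} \label{thm:main}
Let $K \leq \log_\sigma n$ and $1 / n \leq \delta \leq 1$.  In the Standard model, a randomized encoder with $O (\sigma^{K / 2} \delta^{-3} \log^5 n)$ bits of memory can store $s$ in
\[\min_{k \leq K} \left( (1 + \delta) n H_k (s) + O (\delta^{-2} \sigma^k \log n) \right)\]
bits with error $1 / n$.  The encoder takes polynomial time and the decoder takes exponential time.
\end{theorem}

\begin{proof}
Each block has a \emph{budget} $f$ of the form $2 \cdot 3^j$.  For such $f$ the polynomial $z^f + z^{f / 2} + 1$ is irreducible over $\mathbb{F}_2$, so we can compute in $\mathbb{F}_{2^f}$ with $O (f)$ bits of memory.  The first budget $f_1$ is the least such number that is at least $\delta^{-1} \log n$.  After every $1 / \delta$ blocks we triple the budget, unless it is already at least $\sigma^{K / 2} / \delta$.  When a budget $f$ is first used, we choose $\alpha \in \mathbb{F}_{2^f}$ at random and output it.  Identifying the alphabet with a subset of the field, we define the fingerprint of a block $y$ with that budget to be $\sum_i y_i \alpha^{|y| - i}$, and we maintain it by Horner's rule.

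We run the algorithm of Lemma~\ref{lem:cost} for every $k \leq K$.  The memory bounds form a geometric series, so their sum is as claimed.  Assume all these runs succeed, and let
\[U_k (I) = \frac{\hat{\ell}_k (I) + \sigma^{k / 2}}{1 - \delta}\,,
\quad \mbox{so that} \quad
\ell_k (I) \leq U_k (I) \leq \frac{(1 + \delta) \ell_k (I) + 2 \sigma^{k / 2}}{1 - \delta}\,.\]
We extend the current block $I$ for as long as some $k$ satisfies $U_k (I) \leq f - 4 \log n$.  A single character always fits, because for it $U_0$ is $O (\log n)$.  When the next character does not fit, or the input ends, we output the block's length, such a $k$, and the block's fingerprint.

Having recovered the preceding characters, the decoder tries every string of the given length whose cost of order $k$, as their continuation, is at most $f - 4 \log n$.  It selects one with the given fingerprint.  The true block is a candidate and, by Lemma~\ref{lem:cost}(a), there are at most $2^f / n^4$ candidates.  The blocks and their candidates do not depend on $\alpha$, and a false candidate has the right fingerprint for fewer than $n$ values of $\alpha$.  Thus each block is ambiguous with probability at most $n^{-3}$, and the total probability of failure is at most $(K + 2) n^{-2} \leq 1 / n$.

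Let $F$ be the sum of the blocks' budgets.  The last budget is at most $f_1 + 3 \delta F$, since it is either $f_1$ or three times a budget that was used $1 / \delta$ times.  The elements $\alpha$ together take at most $3 / 2$ times the last budget, and the length and order of a block take $O (\log n) = O (\delta f)$ bits.  Hence the output has $(1 + O (\delta)) F + O (f_1)$ bits.

Finally, fix any $k \leq K$.  The blocks with budgets less than $\sigma^{k / 2} / \delta$ contribute $O (\sigma^{k / 2} / \delta^2)$ to $F$.  Let $I$ be any other block except the last, let $f$ be its budget, and let $I^+$ be $I$ extended by one character.  Then $U_k (I^+) > f - 4 \log n$ and $\ell_k (I^+) \leq \ell_k (I) + O (\log n)$.  Both $\sigma^{k / 2}$ and $\log n$ are at most $\delta f$, so $\ell_k (I) \geq (1 - O (\delta)) f$.  It follows that
\[F \leq (1 + O (\delta)) \sum_{i > K} \ell_k (i) + O (\sigma^{k / 2} / \delta^2) + f_1 + 3 \delta F\,,\]
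and Lemma~\ref{lem:cost}(b) completes the proof. \qed
\end{proof}

\begin{corollary} \label{cor:upper}
Let $\delta > 0$, $0 < c \leq 1 / 2$ and $0 < \epsilon < 2 c$ be constants.  In the Standard model, with error $1 / n$, exponential-time decoding and for all $k$ at once, a randomized encoder can store $s$
\begin{enumerate}
\item[(a)] in $(1 + \delta) n H_k (s) + O (\sigma^k \log n)$ bits, using $O (\sqrt{n} \log^5 n)$ bits of memory;
\item[(b)] in $(1 + \delta) n H_k (s) + O (\sigma^k n^{1 - 2 c + \epsilon})$ bits, using $O (n^c)$ bits of memory.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $K = \lfloor \log_\sigma n \rfloor$ for (a) and $K = \lfloor (2 c - \epsilon) \log_\sigma n \rfloor$ for (b).  For $k > K$ the expressions $\sigma^k \log n$ and $\sigma^k n^{1 - 2 c + \epsilon}$, respectively, exceed $n$, and the case $k = 0$ shows that the output has $O (n)$ bits. \qed
\end{proof}

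\section{The Multipass and W-Streams models} \label{sec:onetape}

To show that the square root is necessary, we build $s$ from a dictionary in which both the number of words and their length exceed the memory.  Because the words are long, the encoder must write many bits while it is over a word that occurs only once.  Because they are numerous, it cannot tell which word that is.

We use the communication complexity of disjointness~\cite{KS92,Raz92}.  Alice and Bob hold sets $X, Y \subseteq \{1, \ldots, 4 b - 1\}$ with $|X| = |Y| = b$ and $|X \cap Y| \leq 1$.  Even with public coins, they must exchange $\Omega (b)$ bits to decide whether the sets intersect with error probability at most $2 / 5$.

\begin{theorem} \label{thm:lower}
Let $k = k (n)$ satisfy $\sigma^k = O (n)$.  In the Standard, Multipass and W-Streams models, no randomized encoder with $r$ passes and $M \geq \log n$ bits of memory, where $r M = o (\sigma^{k / 2})$, can store $s$ in $O (n H_k (s)) + o (n)$ bits with error $1 / 3$.
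\end{theorem}

\begin{proof}
Suppose there is such an encoder.  To cover all three models, we let it both write a new stream and append to the output in every pass.  Choose $b$ with $r M = o (b)$ and $b = o (\sigma^{k / 2})$, and let $R = \lfloor n / b^2 \rfloor$.  We will solve disjointness with $o (b)$ bits.

Using public coins, the players choose independent uniformly random words $z_1, \ldots, z_{4 b - 1}$ of length $b$, and an index $J \in \{1, \ldots, R\}$.  The string $s$ consists of $R$ segments, each with $b$ \emph{slots} holding one word apiece, followed by fewer than $b^2$ characters of fixed padding.  Alice fills segment $J$ with the words $z_i$ for $i \in X$.  Bob fills each other segment independently, using a uniformly random sequence of $b$ distinct indices from outside $Y$.

We attribute each step of the encoder to the slot of the last symbol it read in the current pass, and each symbol it writes to the same slot.  Steps before the first read, and the padding, belong to two dummy slots of Bob's.  In every pass the symbols of a slot are contiguous and the slots are in their original order.  The players can therefore simulate the encoder by exchanging its state twice per pass, using $2 r M$ bits.  Call a slot \emph{expensive} if more than $b / 2$ output bits are attributed to it over all the passes.  Let $\zeta = o (1)$ be a parameter chosen below.  If more than $\zeta b$ of Alice's slots are expensive, she announces that the sets intersect.  Otherwise she sends the set of indices of the words in those slots, which takes $o (b)$ bits, and Bob announces whether one of them is in $Y$.

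Suppose $X \cap Y = \{i\}$, so $z_i$ is used in exactly one slot.  We may give the encoder a separate sequence of coins for each slot and pass.  Fix these and all the other random choices except $z_i$.  By induction on the passes, the whole output is determined by the $r$ states in which the encoder leaves that slot and the $r$ pieces of output attributed to it.  When the slot is not expensive, there are at most $2^{r M} (b + 1)^r 2^{b / 2} = o (\sigma^b)$ possibilities for these, and each can be decoded correctly for at most one value of $z_i$.  Since decoding succeeds with probability at least $2 / 3$, the slot is expensive with probability at least $2 / 3 - o (1)$.  In that case the protocol answers correctly.

Now suppose $X \cap Y = \emptyset$.  We first check that $H_k (s)$ is small.  If a $k$-tuple occurs exactly once in the dictionary and is followed there by a character, predict that character after it; otherwise predict arbitrarily.  The $k$-tuples at two distinct places in the dictionary are equal with probability $\sigma^{-k}$, even if they overlap.  Hence the expected fraction of $s$ that is mispredicted is at most
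\[k / b + 4 b^2 / \sigma^k + b^2 / n = o (1)\,.\]
By Markov's and Fano's inequalities, $H_k (s) = o (1)$ with probability $1 - o (1)$.  So there is a positive $\xi = o (1)$, independent of $X$ and $Y$, such that the output has at most $\xi n$ bits with probability at least $2 / 3 - o (1)$.  In that case at most $2 \xi n / b \leq 4 \xi R b$ slots are expensive.

The words are identically distributed, so renaming the indices outside $Y$ by a uniformly random permutation does not change the distribution of $(s, J)$.  After the renaming, Alice's sequence of indices is distributed like each of Bob's and is independent of them.  Therefore $J$ is independent of $s$ and of the encoder's run.  Given a run with short output, the expected number of Alice's expensive slots is thus at most $4 \xi b$.  With $\zeta = \sqrt{\xi}$, she sends her set with probability at least $2 / 3 - o (1)$, and then Bob answers correctly.  This contradicts the lower bound for disjointness. \qed
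\end{proof}

Both parts of Corollary~\ref{cor:upper} are therefore nearly tight.

\begin{corollary} \label{cor:lower}
In the Standard, Multipass and W-Streams models, with error $1 / 3$, the following hold.
\begin{enumerate}
\item[(a)] Storing $s$ in $O (n H_k (s) + \sigma^k \log n)$ bits for all $k$, with $r$ passes and $M \geq \log n$ bits of memory, requires $r M = \Omega (\sqrt{n / \log n})$.
\item[(b)] For positive constants $c$ and $\epsilon$ with $2 c + \epsilon < 1$, no encoder with $O (n^c)$ bits of memory and $\log^{O (1)} n$ passes can store $s$ in $O (n H_k (s) + \sigma^k n^{1 - 2 c - \epsilon})$ bits for all $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:lower} works along any infinite sequence of lengths $n$.  If (a) fails, then along some such sequence we can choose $k$ with $(r M)^2 = o (\sigma^k)$ and $\sigma^k = o (n / \log n)$, a contradiction.  For (b), take $k = \lceil (2 c + \epsilon / 2) \log_\sigma n \rceil$. \qed
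\end{proof}

\section{The Read-Write model} \label{sec:rw}

With a second tape, the encoder no longer needs to find out where the costly parts of $s$ are.  It can mix the string so that nearly all small groups of characters have about average cost, hash each group, and protect the exceptions with an error-correcting code.  In this section and the next we assume $\delta \geq n^{- \gamma}$ for a small constant $\gamma > 0$, so that each quantity of the form $\sqrt{n}\,\poly$ that arises is at most $\delta n$.

Suppose a tape holds records of equal length.  A \emph{riffle} colours their old positions and their new positions with a constant number of colours, and sends the records of each colour, in order, to the new positions of that colour.  If we can compute the colourings in memory, then a riffle takes $O (1)$ passes over two tapes, one scan for each colour.

To build our code from riffles we use the following theorem of Bourgain and Yehudayoff~\cite{BY13} (see also~\cite[Corollary G]{BIS17}).  There are a constant $\kappa > 0$ and a finite set $\Psi$ of M\"obius maps with rational coefficients, each having derivative between $1 / 2$ and 2 throughout $[0, 1]$, such that every measurable $A \subseteq [0, 1]$ of measure $|A| \leq 1 / 2$ satisfies
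\[\Bigl| [0, 1] \cap \bigcup_{\psi \in \Psi} \psi (A) \Bigr| \geq (1 + \kappa) |A|\,.\]

\begin{lemma} \label{lem:expander}
There are constants $d \geq 2$ and $\lambda < 1$ and, for each $N$, a symmetric stochastic $N \times N$ matrix $P$ with all but one of its eigenvalues in $[0, \lambda]$, such that the following holds.  Given $N$ consecutive groups of $d^t$ records, with $N d^t \leq n$, we can use $2 t$ riffles and $\log^{O (1)} n$ bits of memory to send exactly $d^t P^t (u, v)$ records from group $u$ to group $v$, for all $u$ and $v$.
\end{lemma}

\begin{proof}
Let $I_u = [u / N, (u + 1) / N)$ for $0 \leq u < N$.  For each $\psi \in \Psi$, form a class of edges consisting of the pairs $(u, v)$ for which $\psi (I_u)$ meets $I_v$, and another class consisting of their reverses.  Each vertex has at most three outgoing edges in each class.  Add a class of loops that brings every degree up to $d = 12 |\Psi|$, and let $P$ be the adjacency matrix divided by $d$.  Any set $A$ of at most $N / 2$ vertices has at least $\kappa |A|$ neighbours outside it, and the diagonal entries of $P$ are at least $1 / 2$.  By Cheeger's inequality we can take $\lambda = 1 - \kappa^2 / (2 d^2)$.

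Because the maps are increasing, each class can be ordered so that both its tails and its heads are nondecreasing.  Number the edges leaving each vertex, and those entering it, first by class and then by this order.  Write the position of a record as $(u, a_1, \ldots, a_t)$, where $u$ is its group and the $a_i$ are digits in base $d$.  If edge $a_1$ out of $u$ is edge $a'$ into $v$, we move the record to $(v, a', a_2, \ldots, a_t)$ and then to $(v, a_2, \ldots, a_t, a')$.  The first move is a riffle coloured by the edge's class, and the second is a riffle coloured by $a'$.  The colourings need only arithmetic on $O (\log n)$-bit numbers.  After $t$ repetitions, one record from group $u$ has followed each walk of length $t$ from $u$. \qed
\end{proof}

Let $\beta = \delta^2$, $L = \log (\sigma / \delta)$ and $g = \lceil 40 \beta^{-2} \ln n \rceil$.  Let $D = d^t$, where $t$ is the least integer with $\lambda^t \leq \beta / 4$ and $d^t \geq 8 L^2 / \delta^4$.  Then $t = O (\log (1 / \delta))$ and $D = \delta^{- O (1)}$.

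A \emph{row} consists of $B = \lceil \log n \rceil / \delta$ consecutive characters, and all its positions but the first $\lceil \log n \rceil$ are \emph{inner}.  We view a string of length $g D m B$ as $g$ \emph{segments}, each made of $D$ \emph{strips} of $m$ rows.  A \emph{cell} consists of the $D m$ positions in one inner column of one segment, so there are at most $g B$ cells.  A \emph{model} of order $k \leq \log_\sigma n$ assigns to each context a distribution in which every probability is at least $\delta / \sigma$.  The \emph{cost} of an inner position is the logarithm of the reciprocal of its character's probability, and is at most $L$.  In the next lemma, only the decoder knows the model.

\begin{lemma} \label{lem:blind}
Let $x$ be a string of length $g D m B \leq n$ and let $Q$ be a model.  Suppose the encoder knows, for each cell $C$, an integer $h_C$ that is at least the total cost of $C$.  With two tapes of length $O (|x|)$, $O (\log (1 / \delta))$ passes and $\poly$ bits of memory, it can output
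\[\sum_C h_C + O (\delta |x|) + \poly\]
bits from which a decoder that knows $Q$ recovers $x$ with probability at least $1 - n^{-4}$.  Decoding takes $|x|\,2^{\delta^{- O (1)}} \log^{O (1)} n$ time and evaluations of $Q$.
\end{lemma}

\begin{proof}
We may assume $h_C \leq \lceil L D m \rceil$.  We output the numbers $h_C$ and all the characters that are not inner.  We rotate the rows of each strip cyclically by an independent uniformly random amount, which we also output.  This is one riffle, coloured by whether a row wraps around.  Next we interleave the strips of each segment, so that the $i$th rows of its $D$ strips form a consecutive \emph{left group}.  This takes $t$ riffles, each moving one base-$d$ digit of the strip number to the least significant place of a row's position within its segment.  There are $N = g m$ left groups, and each inner column of a group is a word of length $D$.

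For each cell $C$, let $\tau_C = \lceil h_C / m + \delta D \rceil$.  We choose and output a uniformly random binary matrix that maps the binary representation of a word to $\tau_C + \lceil \delta D \rceil$ bits, and we output the resulting hash of each of the $m$ words in $C$.  We also output the \emph{syndrome} of each word $y$, meaning the sums $\sum_i y_i i^j$ for $0 \leq j < 2 \lceil \beta D \rceil$, taken modulo a prime $q = O (D)$ that exceeds $D$ and $\sigma$.  By the Vandermonde determinant, distinct words with the same syndrome differ in more than $2 \beta D$ places.  Finally, we apply Lemma~\ref{lem:expander} to the rows, call the resulting groups \emph{right groups}, and output the syndromes of their words.  A syndrome has $O (\beta D \log D) = O (\delta D)$ bits, and a group and all the random choices fit in memory, so the bounds on the encoder hold.

The decoder works through the inner columns from left to right.  Once it has the earlier columns, it knows all the contexts in the current one.  For each left group it guesses a word that has the given hash and cost at most $\tau_C$, or an arbitrary word if there is none.  We analyze these guesses as made with the true contexts.  The cost of the true word is a sum of $D$ independent variables in $[0, L]$, one per strip, and its mean is at most $h_C / m$.  By Chebyshev's inequality it exceeds $\tau_C$ with probability at most $L^2 / (\delta^2 D) \leq \beta / 8$.  At most $2^{\tau_C}$ words have cost at most $\tau_C$, so a false one has the right hash with probability at most $2^{- \delta D} \leq \beta / 8$.  Hence the fraction of wrong guesses in a cell has mean at most $\beta / 4$.  These fractions are independent for different segments.  By Hoeffding's inequality, the fraction in the whole column exceeds $\beta / 2$ with probability at most $\exp (- g \beta^2 / 8) \leq n^{-5}$.  Assume this happens in no column.

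The decoder repairs the column in rounds, alternating between right and left groups.  In each group it replaces the current word by the word within distance $\beta D$ that has the given syndrome, if there is one.  Suppose all the wrong characters lie in a set $A$ of $\rho N$ groups on one side, with $\rho \leq \beta / 2$.  A group $v$ on the other side becomes correct unless $(P^t \mathbf{1}_A) (v) > \beta$.  Since
\[\sum_v \left( (P^t \mathbf{1}_A) (v) - \rho \right)^2 \leq \lambda^{2 t} \rho N\,,\]
there are at most $\lambda^{2 t} \rho N / (\beta / 2)^2 \leq \rho N / 4$ such groups.  After $O (\log n)$ rounds the column is correct. \qed
\end{proof}

It remains to give the decoder a good model.  We \emph{sample} each row of $s$ independently with probability $\delta$, and output the sampled rows verbatim with one flag bit per row.  By~\eqref{eq:tail} this takes $O (\delta n)$ bits, except with probability $n^{-5}$.

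There is a threshold $T = O (\delta^{-3} B \log n)$ such that any fixed set $Z$ of at least $T$ positions is \emph{well sampled} with probability at least $1 - n^{-5}$.  By this we mean that at least $\delta |Z| / 2$ of its positions are sampled, and each character's relative frequency among them is within $\delta / \sigma$ of its relative frequency in $Z$.  To see this, apply~\eqref{eq:tail} to $Z$ and to its subset for each character, with $R = B$, $\theta = \delta / (8 \sigma)$ and $A = \theta \delta |Z|$.

We \emph{smooth} a distribution $\hat{\pi}$ by replacing it with $(1 - \delta) \hat{\pi} + \delta / \sigma$, taking the frequencies in an empty set to be uniform.  For any distribution $\pi$,
\begin{equation} \label{eq:smooth}
|\hat{\pi} (a) - \pi (a)| \leq \frac{\delta}{\sigma}
\quad \mbox{implies} \quad
\log \frac{1}{(1 - \delta) \hat{\pi} (a) + \delta / \sigma} \leq \log \frac{1}{\pi (a)} + O (\delta)\,.
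\end{equation}

\begin{theorem} \label{thm:rw}
There is a constant $\gamma > 0$ such that the following holds for $n^{- \gamma} \leq \delta \leq 1 / 2$.  In the Read-Write model with two tapes of length $O (n)$, a randomized encoder with $\poly$ bits of memory and $O (\log (1 / \delta))$ passes can store $s$ in
\[\min_k \left( n H_k (s) + \delta n + \sigma^k \poly \right)\]
bits with error $1 / n$.  The decoder takes $n\,2^{\delta^{- O (1)}} \log^{O (1)} n$ time.
\end{theorem}

\begin{proof}
As before, we need consider only $k \leq \log_\sigma n$.  We output the last $n \bmod g D B$ characters verbatim and divide the rest into rows.  Let $Q_k$ assign to each context of order $k$ the smoothed frequencies of the characters at the sampled inner positions with that context.  With probability $1 - O (n^{-3})$, for every $k$ and every context with at least $T$ inner occurrences, those occurrences are well sampled.  The other contexts account for at most $\sigma^k T$ positions.  By~\eqref{eq:smooth} and superadditivity, the total cost under $Q_k$ is at most $n H_k (s) + O (\delta n) + \sigma^k T L$.

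The encoder cannot store $Q_k$, but it can evaluate it at a few positions.  It chooses $O (L^2 \delta^{-2} \log n)$ independent uniformly random positions in each cell.  In one pass it copies their rows into memory and also samples rows, keeping the flags on the second tape.  In another pass it counts the sampled inner occurrences of the chosen positions' contexts, with each following character, for every $k$.  It now knows the costs of the chosen positions under every $Q_k$.  By Hoeffding's inequality, with probability $1 - O (n^{-3})$ their averages estimate the average costs of all the cells to within $\delta$.  Adding $\delta$, scaling and rounding up gives, for each $k$, valid bounds $h_C$ that are too large by at most $2 \delta |C| + 1$.

The encoder outputs the $k$ that minimizes $\sum_C h_C$ and applies Lemma~\ref{lem:blind} with fresh coins.  The decoder builds $Q_k$ from the sampled rows. \qed
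\end{proof}

For example, any number of passes that tends to infinity, however slowly, is enough for polylogarithmic memory and $n H_k (s) + o (n)$ bits for all $k \leq 0.99 \log_\sigma n$.  By Theorem~\ref{thm:lower}, the same guarantee takes polynomially many passes in the one-tape models.

\section{The Standard model with fast decoding} \label{sec:fast}

Lemma~\ref{lem:blind} can also be run on a block held in memory.  This removes the exhaustive search from Theorem~\ref{thm:main}, at the price of $\delta n$ more bits and a larger polylogarithmic factor.

\begin{theorem} \label{thm:fast}
There is a constant $\gamma > 0$ such that the following holds for $n^{- \gamma} \leq \delta \leq 1 / 2$ and $K \leq \log_\sigma n$.  In the Standard model, a randomized encoder with $\sigma^{K / 2} \poly$ bits of memory can store $s$ in
\[\min_{k \leq K} \left( n H_k (s) + \delta n + \sigma^k \poly \right)\]
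bits with error $1 / n$.  The decoder takes $n\,2^{\delta^{- O (1)}} \log^{O (1)} n$ time.
\end{theorem}

\begin{proof}
We read $s$ in blocks of length $g D m B$, for a sufficiently large $m = \sigma^{K / 2} \poly$, and output an incomplete last block verbatim.  We sample rows as before.  With probability $1 - O (n^{-3})$, whenever a context of order at most $K$ has at least $T$ inner occurrences in a block, they are well sampled.  Fix a sample with this property.

For each $k$ and each block we define a model.  A context is \emph{heavy} in the block if it has at least $T$ sampled inner occurrences there, and \emph{light} otherwise.  A light context has fewer than $T' = 2 T / \delta$ inner occurrences in the block.  For a heavy context we use the smoothed frequencies in the block's sample.  For a light context we use the smoothed frequencies over all its inner occurrences in the earlier blocks in which it was light.  The decoder can build this model from the earlier blocks and the current sample.

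By~\eqref{eq:smooth}, the characters $y$ that follow a heavy context at inner positions of one block cost at most $E (y) + O (\delta |y|)$.  Now let $y$ list the characters at all the light inner occurrences of one context, over all blocks.  If $j \geq 1$ of them lie in earlier blocks, then the frequencies we use are within $(T' + \sigma) / j$ of the predictions of Laplace's rule on $y$.  This is at most $\delta / \sigma$ for all but the first $O (T' / \delta)$ characters of $y$.  By~\eqref{eq:laplace} and~\eqref{eq:smooth}, $y$ costs at most $E (y) + O (\delta |y| + T' L / \delta + \log n)$.  By superadditivity, the total cost of order $k$ over all the blocks is at most
\[n H_k (s) + O (\delta n) + \sigma^k \poly\,.\]

Before it starts, the encoder selects each context of each order $k \leq K$ independently with probability $\sigma^{- k / 2}$.  It keeps counts of light occurrences only for the selected contexts, and by~\eqref{eq:tail} these fit in memory with probability $1 - O (n^{-3})$.  In each cell $C$ it computes the cost of the heavy contexts exactly.  It estimates the cost of the light ones as $\sigma^{k / 2}$ times the cost of those that were selected.  A light context costs at most $T' L$ in the cell so, by~\eqref{eq:tail} with $\theta = \delta / L$, the error is at most
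\[\delta |C| + O (\sigma^{K / 2} T' L^2 \delta^{-1} \log n) \leq 2 \delta |C|\]
except with probability $n^{-5}$.  Here we have used that $|C| = D m$ is large enough.  Adding $2 \delta |C|$ and rounding up gives valid bounds $h_C$.

For each block, the encoder outputs the $k$ that minimizes $\sum_C h_C$ and runs Lemma~\ref{lem:blind} in memory with fresh coins.  The lemma's additive $\poly$ bits are at most $\delta$ times the block's length, again because $m$ is large enough.  Summing the lengths and the probabilities of failure over the blocks proves the theorem. \qed
\end{proof}

We do not know whether the bound of Theorem~\ref{thm:main}, which has no term $\delta n$, can be achieved with the same memory and a polynomial-time decoder.

\end{document}
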